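# On Bayes optimality and admissibility of estimators with Plug & Play priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug & Play (PnP) methods solve imaging inverse problems by combining a likelihood with a denoiser. Their output is usually read as an approximate maximum-a-posteriori (MAP) estimate, and Laumont et al. asked whether it is a Bayesian estimator in the sense of decision theory. We answer this question for the minimum mean square error denoiser of an arbitrary prior. At unit regularisation weight and under the classical step-size condition, the estimate targeted by forward-backward PnP is exactly a Bayes rule for the true posterior, with an explicit loss that does not depend on the prior. We prove that this loss is unique, and we determine all smooth likelihoods and data terms for which such a loss exists. For the mean square error the answer is negative. With Gaussian noise and an injective operator, the MAP estimator of PnP stochastic gradient descent is admissible if and only if the prior is Gaussian. More generally, for any operator and any regulariser bounded below, penalised least squares can be admissible at two different weights only if its fitted values are affine in the data.

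## 1 Introduction

An imaging inverse problem asks for an image $x\in\mathbb R^d$, given data $y$ with likelihood $p(y|x)=\exp[-F(x,y)]$. The standard example is
$$y=Ax+\sigma n,\qquad n\sim\mathcal N(0,I_m),\quad A\neq0,\quad \sigma>0, \tag{1}$$
for which $F(x,y)=\|y-Ax\|^2/(2\sigma^2)$ up to a constant. A prior $p$, which here may be any probability measure on $\mathbb R^d$, yields the posterior $\pi_y(dz)\propto e^{-F(z,y)}p(dz)$.

Decision theory offers two tests for a point estimator. It is a *Bayes rule* for a loss $\ell$ if it minimises $u\mapsto\int\ell(u,z)\,\pi_y(dz)$. It is *admissible* if no other estimator has a mean square error (MSE) that is no larger at every image and smaller at some image.

**Plug & Play approaches.** PnP methods [25] access $p$ only through a denoiser. Let $p_\varepsilon=p*\mathcal N(0,\varepsilon I)$, and let $D^\star_\varepsilon$ be the minimum mean square error (MMSE) denoiser of $p$ at noise variance $\varepsilon$. For a weight $\alpha>0$, Laumont, De Bortoli, Almansa, Delon, Durmus and Pereyra [17] study the following forward-backward, backward-backward and stochastic gradient schemes:
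$$u_{k+1}=D^\star_\varepsilon\big(u_k-\tfrac\varepsilon\alpha\nabla F(u_k,y)\big),\tag{PnP-FBS}$$
$$u_{k+1}=D^\star_\varepsilon\big(\operatorname{prox}_{(\varepsilon/\alpha)F(\cdot,y)}(u_k)\big),\tag{PnP-BBS}$$
$$X_{k+1}=X_k-\gamma_k\big\{\nabla F(X_k,y)+\tfrac\alpha\varepsilon(X_k-D^\star_\varepsilon(X_k))-Z_{k+1}\big\}.\tag{PnP-SGD}$$
Here the $\gamma_k$ are step sizes and the $Z_k$ are standard Gaussian. They also study PnP-ADMM, which has the same fixed points as PnP-FBS. PnP-SGD targets the maximiser of $p(y|x)p_\varepsilon(x)^\alpha$, which we call the *smoothed MAP estimate*.

The analysis in [17] justifies this estimate by letting $\varepsilon\to0$. Its introduction leaves open whether the estimators that PnP schemes seek are Bayesian in the sense of decision theory.

**Contributions.** We settle this question at fixed $\varepsilon$.

1. *PnP is a Bayes rule for the true prior* (Theorem 1). In model (1), take $\alpha=1$ and $\varepsilon\|A\|^2<\sigma^2$. The estimates targeted by PnP-FBS and PnP-ADMM are exactly the Bayes estimates for
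$$\ell(u,z)=1-\exp\Big[-\frac{\|u-z\|^2}{2\varepsilon}+\frac{\|A(u-z)\|^2}{2\sigma^2}\Big].\tag{2}$$
This holds for every prior, and no PnP-FBS iteration increases the posterior expected loss. Thus $\varepsilon$ selects a loss and introduces no error in the prior.

2. *The converse* (Theorems 2 and 3). The loss is unique among all real-valued functions, up to trivial changes. A PnP scheme is a Bayes rule if and only if the likelihood is a natural exponential family, the data term has the same sufficient statistic, and a curvature condition holds. When $\dim\ker A\geq2$ in (1), this means for PnP-FBS that $\alpha=1$ and $\varepsilon\|A\|^2\le\sigma^2$. The step-size condition of the convergence theory is therefore also the exact range in which PnP-FBS is Bayesian.

3. *Inadmissibility* (Theorems 4 and 5). If $A$ is injective and $p$ is not Gaussian, then for all $\varepsilon$ and $\alpha$ some estimator has a strictly smaller MSE than the smoothed MAP estimator at *every* image. Moreover, along the regularisation path of any penalised least-squares method with a penalty bounded below, at most one estimator with non-affine fitted values is admissible.

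The theorems concern the exact MMSE denoiser. Theorem 5 covers all fixed points, while the others concern global minimisers. We neither construct the better estimators nor quantify their gain.

Section 2 reviews earlier work. Section 3 contains the results and their proofs. Section 4 applies them to the three imaging problems of [17].

## 2 A survey of related work

### 2.1 What Plug & Play schemes compute

Gribonval [12] showed that $D^\star_\varepsilon$ is the proximal map of a regulariser, which in general differs from $-\log p$. Gribonval and Machart [13] extended this to posterior means in linear inverse problems, with a regulariser that depends on $A$. Xu et al. [27] used Gribonval's regulariser to prove convergence of PnP-FBS when $\nabla F/\alpha$ is $1/\varepsilon$-Lipschitz; see [15] for annealed schemes. Other works recover the true MAP by sending $\varepsilon$ to zero [16, 21], or bound the recovery error under conditioning assumptions [26]. Liang, Wen and Lu [18] compare the minimisers of the PnP, smoothed and exact MAP energies.

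Liu [19] asks whether one regulariser can reproduce the posterior means of one prior at two noise levels. As summarised in [18], he excludes this for compactly supported priors. For general priors, he shows that only Gaussians have a common regulariser on a set of levels with an accumulation point. The proof of Theorem 4 shows that two levels suffice for every prior, even if the prior may change between them.

### 2.2 Decision theory for variational estimators

For log-concave models, the MAP is a Bayes rule for a Bregman loss built from the prior [6, 20]. It need not be a limit of Bayes rules for 0–1 losses [2], and no prior-independent loss produces it [14]. Prior independence matters for PnP, where the prior is unknown.

Several of our ingredients are classical. Losses of the type (2) appear in correntropy estimation [7], mean shift [8] and the training of proximal denoisers [9]. Identity (5) below evaluates the forward-backward envelope of [23]. Bruna and Han [5] absorb a Gaussian likelihood into a denoiser, for the purpose of sampling. The proof of Theorem 2 follows Osband's principle (see [11]), but derives the regularity of the loss instead of assuming it.

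For admissibility we rely on Brown's complete class theorem [4]; see also [24]. It is commonly used to reject estimators that are not smooth. PnP estimators can be real-analytic, so we argue instead from the complex zeros of Laplace transforms. Other characterisations of Gaussian priors by their Bayes rules are given in [1].

## 3 PnP estimation: Bayes optimality and admissibility

### 3.1 PnP estimates as Bayes rules

Define
$$\Lambda(\xi)=\log\int e^{\langle\xi,z\rangle-\|z\|^2/(2\varepsilon)}p(dz),\qquad U_\varepsilon(x)=\frac{\|x\|^2}{2\varepsilon}-\Lambda(x/\varepsilon),\qquad R_\varepsilon(u)=\Lambda^*(u)-\frac{\|u\|^2}{2\varepsilon},$$
where $\Lambda^*$ is the convex conjugate. Then $\Lambda(\xi)\le\varepsilon\|\xi\|^2/2$ and $D^\star_\varepsilon(x)=\nabla\Lambda(x/\varepsilon)$. Also $U_\varepsilon=-\log p_\varepsilon$ up to a constant. The Fenchel–Young inequality gives
$$R_\varepsilon(u)+\|x-u\|^2/(2\varepsilon)\ \geq\ U_\varepsilon(x),\quad\text{with equality if and only if } u=D^\star_\varepsilon(x).\tag{3}$$
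So $R_\varepsilon$ is Gribonval's regulariser. It is lower semicontinuous, and it is coercive because $R_\varepsilon\geq U_\varepsilon\geq0$ and $p_\varepsilon$ vanishes at infinity.

To treat all schemes together, we allow a data term $f$ that differs from $F$.

**H1.** For every $y$, the functions $F(\cdot,y)$ and $f(\cdot,y)$ are $C^\infty$ on $\mathbb R^d$ and bounded below.

A *PnP estimate* is a global minimiser of $J=f(\cdot,y)+R_\varepsilon$. Under H1 one always exists. Omitting $y$ when it is fixed, set
$$h(u)=\frac{\|u\|^2}{2\varepsilon}-f(u),\qquad \Delta_h(z,u)=h(z)-h(u)-\langle\nabla h(u),z-u\rangle,$$
$$T(u)=D^\star_\varepsilon(u-\varepsilon\nabla f(u))=\nabla\Lambda(\nabla h(u)).$$
Since $J=\Lambda^*-h$, a PnP estimate $\hat u$ satisfies $\nabla h(\hat u)\in\partial\Lambda^*(\hat u)$, that is, $T(\hat u)=\hat u$.

PnP-FBS and PnP-ADMM correspond to $f=F/\alpha$. For convex $F$, PnP-BBS corresponds to the Moreau envelope
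$$f(u)=\min_x\big\{F(x)/\alpha+\|x-u\|^2/(2\varepsilon)\big\}.\tag{4}$$
In that case $\varepsilon\nabla h$ is the proximal map $\Pi$ of $\varepsilon F/\alpha$. It is a diffeomorphism with inverse $x\mapsto x+\frac\varepsilon\alpha\nabla F(x)$. Now minimise $F(x)/\alpha+\|x-u\|^2/(2\varepsilon)+R_\varepsilon(u)$ over $x$ and $u$ in either order, using (3). This shows that smoothed MAP estimates $\hat x$ and PnP-BBS estimates $\hat u$ correspond through $\hat x=\Pi(\hat u)$ and $\hat u=D^\star_\varepsilon(\hat x)$.

**Theorem 1.** *Assume H1, fix $y$, and suppose that $h$ is convex or concave. Let*
$$\ell(u,z)=e^{F(z)-f(z)}\,\big|1-e^{-\Delta_h(z,u)}\big|,\qquad \rho(u)=\int\ell(u,z)\,\pi_y(dz).$$
*For every prior, every PnP estimate minimises $\rho$. If $h$ is strictly convex or strictly concave, $\rho$ has no other minimiser. If $h$ is convex, then $\rho(T(u))\le\rho(u)$ for all $u$.*

*Proof.* Let $K(u)=\int e^{-f(z)-\Delta_h(z,u)}p(dz)$. Since $f(z)+h(z)=\|z\|^2/(2\varepsilon)$,
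$$\log K(u)=\Lambda(\nabla h(u))+h(u)-\langle\nabla h(u),u\rangle .$$
On the other hand,
$$J(w)+\Delta_h(w,u)=\Lambda^*(w)-\langle\nabla h(u),w\rangle-h(u)+\langle\nabla h(u),u\rangle .$$
By Fenchel–Young,
$$-\log K(u)=\min_w\{J(w)+\Delta_h(w,u)\}=J(T(u))+\Delta_h(T(u),u).\tag{5}$$
In particular, $-\log K(\hat u)=\min J$ for every PnP estimate $\hat u$.

If $h$ is convex, then $\Delta_h\geq0$ and $\rho$ is a decreasing affine function of $K$. By (5), $-\log K\geq\min J$, so $\hat u$ minimises $\rho$. For strictly convex $h$, equality forces $T(u)=u$ and $J(u)=\min J$.

If $h$ is concave, then $\Delta_h\le0$ and $\rho$ is an increasing affine function of $K$. By (5),
$$-\log K(u)\le J(\hat u)+\Delta_h(\hat u,u)\le-\log K(\hat u).$$
The last inequality is strict when $h$ is strictly concave and $u\neq\hat u$.

Finally, (5) gives for all $u,u'$
$$\log K(u')-\log K(u)\ \geq\ \Delta_h(T(u),u)-\Delta_h(T(u),u').\tag{6}$$
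Taking $u'=T(u)$ proves the last claim. ∎

For $f=F$ in model (1) with $\varepsilon\|A\|^2\le\sigma^2$, the loss is (2). The point $T(u)$ is the mean of $\pi_y$ reweighted by $e^{-\Delta_h(\cdot,u)}$, so PnP-FBS is mean shift applied to the true posterior.

Inequality (6) also covers inexact denoisers in this setting. Measure lengths in the seminorm defined by $I/\varepsilon-A^\top A/\sigma^2$. Then any step $u\to u'$ longer than twice the denoiser error $u'-T(u)$ strictly lowers the true posterior risk.

The Bayes property yields a dimension-free comparison with the posterior mean $\bar x$.

**Corollary 1.** *Assume H1 and $f=F$. Let $p$ be log-concave, and suppose that $\kappa I\preceq\nabla^2F\preceq I/\varepsilon$ with $\kappa>0$. Then*
$$\int\|z-\hat u\|^2\pi_y(dz)\le\frac1{\kappa\varepsilon}\int\|z-\bar x\|^2\pi_y(dz).$$

*Proof.* Let $V$ be the integral on the right. The probability measure $q\propto e^{-\Delta_h(\cdot,\hat u)}\pi_y$ has mean $\hat u$. By $\Delta_h\geq0$, Theorem 1 and Jensen's inequality,
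$$\mathrm{KL}(q|\pi_y)\le-\log\!\int\! e^{-\Delta_h(\cdot,\hat u)}d\pi_y\le-\log\!\int\! e^{-\Delta_h(\cdot,\bar x)}d\pi_y\le\tfrac12(1/\varepsilon-\kappa)V .$$
Every exponential tilt of $\pi_y$ has covariance at most $I/\kappa$ [3]. The Donsker–Varadhan formula with linear test functions then gives $\mathrm{KL}(q|\pi_y)\geq\frac\kappa2\|\hat u-\bar x\|^2$. The left side of the claim equals $V+\|\hat u-\bar x\|^2$. ∎

### 3.2 Uniqueness of the loss and classification

A *loss* is any function $\ell:\mathbb R^d\times\mathbb R^d\to\mathbb R$. It is *trivial* if it does not depend on its first argument. It *represents the scheme at $y$* if, for every finitely supported prior, every PnP estimate minimises the posterior expected loss. The scheme is *Bayesian* if a single non-trivial loss represents it at every $y$.

**H2.** For all $u$ and $y$, the matrix $B(u)=\nabla^2h(u)=I/\varepsilon-\nabla^2f(u,y)$ has rank at least two.

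H2 holds if $f$ depends on $u$ through $Au$ and $\dim\ker A\geq2$. For $d\geq2$, it also holds if $\varepsilon\nabla^2f\prec I$, which includes (4).

**Theorem 2.** *Assume H1 and H2, and fix $y$. A loss represents the scheme at $y$ if and only if there is $c\in\mathbb R$ such that $ch$ is convex and*
$$\ell(u,z)=\ell(z,z)+c\,e^{F(z)-f(z)}\big(1-e^{-\Delta_h(z,u)}\big)\quad\text{for all }u,z.\tag{7}$$

The proof uses the following lemma, in which $a\wedge b=ab^\top-ba^\top$.

**Lemma 1.** *Let $B$ be a smooth field of $d\times d$ matrices of rank at least two. Let $a$ be a vector and $\Gamma$ a matrix of distributions on $\mathbb R^d$.*

*(i) If $a\wedge Bz=0$ for all $z\in\mathbb R^d$, then $a=0$.*

*(ii) If $\Gamma z\wedge Bz=0$ for all $z\in\mathbb R^d$, then $\Gamma=cB$, where $c=\operatorname{tr}(B^\top\Gamma)/\operatorname{tr}(B^\top B)$.*

*Proof.* Suppose first that $B$, $a$ and $\Gamma$ are constant. In (i), $a$ is parallel to two independent vectors, so it vanishes. In (ii), $\Gamma z=c(z)Bz$ whenever $Bz\ne0$. If $Bz$ and $Bz'$ are independent, expanding $\Gamma(z+z')$ gives $c(z)=c(z+z')=c(z')$. Hence $c(\cdot)$ is constant, and $\Gamma=cB$ by density.

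In general, $a$ or $\Gamma-cB$ solves a finite homogeneous linear system $\mathcal A$ with smooth coefficients. In (ii) we include the equation $\operatorname{tr}(B^\top(\Gamma-cB))=0$. By the constant case, $\mathcal A$ is injective at every point. It therefore has the smooth left inverse $(\mathcal A^\top\mathcal A)^{-1}\mathcal A^\top$, and its only distributional solution is zero. ∎

*Proof of Theorem 2.* Sufficiency follows from Theorem 1. For necessity, put
$$L(u,z)=\ell(u,z)\,e^{\|z\|^2/(2\varepsilon)-F(z)},\qquad E(u,z)=e^{h(u)+\langle\nabla h(u),z-u\rangle}.$$
Note that $\nabla_uE=E\,B(u)(z-u)$. To positive weights $\mu$ on a finite set $\mathsf Z$ we associate the prior $p\propto\sum_z\mu_ze^{\|z\|^2/(2\varepsilon)}\delta_z$. Its posterior risk is proportional to $\sum_z\mu_zL(u,z)$.

*Step 1: priors with a known estimate.* Fix $u_0\in\mathbb R^d$ and a finite set $\mathsf Z_0$. Let $b\geq1$ bound $\|B\|$ on a ball that contains $\mathsf Z_0$ and the unit ball around $u_0$. Form $\mathsf Z$ by adding to $\mathsf Z_0$ the vertices of a full-dimensional simplex centred at $u_0$, so small that $e^{6b\|z-u_0\|^2}<2$ at its vertices.

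For $w\in(0,\infty)^{\mathsf Z}$, write $|w|=\sum_z w_z$ and $\bar w=\sum_z w_zz/|w|$. The map $w\mapsto\bar w$ is a submersion. Define
$$\mathsf W=\Big\{w:\ \sum_zw_ze^{6b\|z-\bar w\|^2}<2|w|\Big\},\qquad \Psi(w)_z=\frac{w_z}{E(\bar w,z)} .$$
The set $\mathsf W$ is open. Putting small weights on $\mathsf Z_0$ shows that it contains some $w$ with $\bar w=u_0$.

We claim that, for $w\in\mathsf W$, the only PnP estimate for the weights $\Psi(w)$ is $u=\bar w$. Let $Y$ take the value $z-u$ with probability $w_z/|w|$, and let $k(\xi)=\log\mathbb E\,e^{\langle\xi,Y\rangle}$. For $t=\langle\xi,Y\rangle$ we have
$$e^t\le1+t+\tfrac{t^2}2e^{|t|},\qquad |t|\le\tfrac{\|\xi\|^2}{12b}+3b\|Y\|^2,\qquad \tfrac{t^2}2\le\tfrac{\|\xi\|^2}{12b}e^{3b\|Y\|^2}.$$
Hence
$$e^{k(\xi)}\le1+\tfrac{\|\xi\|^2}{6b}e^{\|\xi\|^2/(12b)}\le e^{\|\xi\|^2/(4b)}.$$
It follows that $k^*\geq b\|\cdot\|^2$ and $\operatorname{Cov}(Y)\preceq I/(2b)$. Moreover, $\Lambda(\nabla h(u)+\xi)=k(\xi)+\langle\xi,u\rangle$ up to a constant. For $v$ in the convex hull of $\mathsf Z$ we obtain
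$$J(v)-J(u)=k^*(v-u)-\Delta_h(v,u)\geq\tfrac b2\|v-u\|^2 .$$
Since $J=+\infty$ outside this hull, the claim follows.

The claim shows that $\Psi$ is injective on $\mathsf W$. Its differential is also injective. Indeed, a vector $\dot w$ in the kernel satisfies $\dot w_z=w_z\langle z-u,B(u)\dot u\rangle$, where $\dot u$ is the induced variation of $\bar w$. This gives $\dot u=\operatorname{Cov}(Y)B(u)\dot u$, so $\dot u=0$ and $\dot w=0$. Thus $\Psi$ is a diffeomorphism from $\mathsf W$ onto an open set.

*Step 2: regularity.* The function $G(\mu)=\min_v\sum_z\mu_zL(v,z)$ is finite on $(0,\infty)^{\mathsf Z}$, because a PnP estimate attains the minimum. It is concave, hence locally Lipschitz and differentiable almost everywhere.

Put $\phi(u)=(L(u,z))_{z\in\mathsf Z}$. By Step 1, $\phi(\bar w)$ is a supergradient of $G$ at $\Psi(w)$. So $w\mapsto\phi(\bar w)$ is locally bounded on $\mathsf W$ and equals $\nabla G\circ\Psi$ almost everywhere. By Fubini's theorem, $\phi$ is bounded and measurable near $u_0$. As $u_0$ and $\mathsf Z_0$ are arbitrary, we may define on $\mathbb R^d$ the distributions
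$$N_z=\nabla L(\cdot,z)/E(\cdot,z),\qquad z\in\mathbb R^d .$$

*Step 3: first-order condition.* Choose a smooth map $u\mapsto w(u)\in\mathsf W$ near $u_0$ with $\bar w(u)=u$, and let $\mu(u)=\Psi(w(u))$. The function $v\mapsto G(\mu(v))=\langle\mu(v),\phi(v)\rangle$ is locally Lipschitz. It is at most $\langle\mu(v),\phi(u)\rangle$, with equality at $v=u$. Its gradient is therefore $\sum_z\phi_z\nabla\mu_z$ almost everywhere. Leibniz's rule gives $\sum_z\mu_z\nabla\phi_z=0$, that is, $\sum_zw_zN_z=0$ near $u_0$.

Let $(a_z)_{z\in\mathsf Z_0}$ be smooth real functions with $\sum_za_z(u)(z-u)=0$ for all $u$. For small $\eta$, the previous paragraph also applies to $w+\eta a$. Subtracting gives $\sum_za_zN_z=0$ near $u_0$, and hence on $\mathbb R^d$.

Take constant $a_z$ with $\sum_z a_z=0$ and $\sum_z a_zz=0$. This shows that $z\mapsto N_z$ is affine, say $N_z=N_0+\Gamma z$. Next take the barycentric coordinates of $u$ in a fixed simplex. This gives $N_0+\Gamma u=0$. Therefore
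$$\nabla_uL(u,z)=E(u,z)\,\Gamma\,(z-u).$$

*Step 4: integrability.* The curl of this field vanishes. After division by $E$, this is a polynomial identity in $z$, whose quadratic part is $\Gamma z\wedge Bz=0$. By Lemma 1(ii), $\Gamma=-cB$ for a distribution $c$. Thus $\nabla_uL=-c\nabla_uE$.

Taking the curl again gives $\nabla c\wedge B(z-u)=0$ for all $z$. By Lemma 1(i), $c$ is constant. For each $z$ there is thus a number $g(z)$ such that
$$L(u,z)=g(z)-cE(u,z)\quad\text{for almost every }u.\tag{8}$$

*Step 5: conclusion.* By (8), $G(\Psi(w))=\sum_z\Psi(w)_zg(z)-c|w|$ almost everywhere on $\mathsf W$, and everywhere by continuity. So $G$ is smooth on $\Psi(\mathsf W)$, and its supergradient $\phi(\bar w)$ is continuous in $w$. Hence (8) holds for every $u$, which gives (7).

For the prior $\delta_z$ the PnP estimate is $z$, so $\ell(u,z)\geq\ell(z,z)$. This means $c\Delta_h\geq0$, that is, $ch$ is convex. ∎

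We now require the same loss for all observations.

**Theorem 3.** *Assume H1 and H2. The scheme is Bayesian if and only if, up to additive functions of $y$,*
$$F(x,y)=\Phi(x)-\langle t(y),x\rangle,\qquad f(x,y)=\varphi(x)-\langle t(y),x\rangle$$
*for some $\Phi$, $\varphi$ and $t$, and the function $\|\cdot\|^2/(2\varepsilon)-\varphi$ is convex or concave.*

*Proof.* Under these conditions the loss of Theorem 1 depends on $y$ only through a positive factor. It is non-trivial by H2.

Conversely, suppose that one loss satisfies (7) at every $y$, with constants $c_y\neq0$. Put $m_y=c_ye^{F(\cdot,y)-f(\cdot,y)}$, and fix $y,y'$. Taking the Hessian of (7) in $u$ at $u=z$ gives $B_{y'}=\lambda B_y$, where $\lambda=m_y/m_{y'}$. For fixed $z$, both $B_yz$ and $B_{y'}z$ are gradient fields. Hence $\nabla\lambda\wedge B_yz=0$, and $\lambda$ is constant by Lemma 1(i).

It follows that $\Delta_{h_{y'}}=\lambda\Delta_{h_y}$. Then (7) gives $\lambda(1-e^{-s})=1-e^{-\lambda s}$ for all $s$ in the range of $\Delta_{h_y}$, which is a non-degenerate interval. Since $\lambda\ne0$, this forces $\lambda=1$.

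Thus $f(\cdot,y)-f(\cdot,y')$ is affine, and $(F-f)(\cdot,y)-(F-f)(\cdot,y')$ is constant. This is the stated form. The curvature condition comes from Theorem 2. ∎

**Corollary 2.** *Assume H1, $d\geq2$, and that $\nabla_xF(x,y)$ depends on $y$ for some $x$.*

*(a) Under H2, PnP-FBS is Bayesian if and only if $\alpha=1$, $F(x,y)=\Phi(x)-\langle t(y),x\rangle$ up to a function of $y$, and either $\varepsilon\nabla^2\Phi\preceq I$ everywhere or $\varepsilon\nabla^2\Phi\succeq I$ everywhere.*

*(b) In model (1), PnP-BBS is Bayesian if and only if $\alpha+\varepsilon s^2/\sigma^2=1$ for every non-zero singular value $s$ of $A$.*

*(c) If $F$ is convex in $x$, no non-trivial loss makes all smoothed MAP estimates Bayes estimates for all finitely supported priors and all $y$.*

*Proof.* Part (a) is Theorem 3 with $f=F/\alpha$.

For (b), put $H=A^\top A/\sigma^2$ and $\theta=A^\top y/\sigma^2$. Then $\nabla F(u)=Hu-\theta$ and $\nabla f(u)=(\alpha I+\varepsilon H)^{-1}(Hu-\theta)$, and $h$ is convex. The condition of Theorem 3 says that $\alpha I+\varepsilon H$ is the identity on the range of $A^\top$.

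For (c), let $\ell$ be such a loss. Then $\ell(\Pi_y(u),z)$ represents PnP-BBS at $y$, so it has the form (7) with $c\neq0$. Since $B$ is invertible, $\nabla_x\ell(x,z)$ vanishes exactly at $z=\Pi_y^{-1}(x)=x+\frac\varepsilon\alpha\nabla F(x,y)$. This point cannot depend on $y$, a contradiction. ∎

### 3.3 Admissibility for the mean square error

We now work in model (1) with a fixed prior. Estimators may be randomised, and are assumed to have finite MSE $\mathbb E_x\|\delta-x\|^2$ at every $x$. We call $\delta$ *improvable* if another estimator has a strictly smaller MSE at every $x\in\mathbb R^d$. An improvable estimator is inadmissible.

By a *Laplace transform* we mean a function $M(\theta)=\int e^{\langle\theta,z\rangle}q(dz)$ that is finite for all real $\theta$, where $q$ is a non-zero positive measure. It extends to an entire function with $|M(\theta)|\le M(\operatorname{Re}\theta)$.

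We use Brown's theorem [4, Theorem 3.1.1] in the following form. If an estimator of $\mu$ from $y\sim\mathcal N(\mu,\sigma^2I)$ is admissible for quadratic loss, then it is the posterior mean for a possibly improper prior. That is, it equals $\nabla\log M(y/\sigma^2)$ almost everywhere, for some Laplace transform $M$. The next lemma transfers this to model (1), by a device that goes back to Shinozaki [22].

**Lemma 2.** *If $\delta$ is not improvable, then $A\delta=\nabla\log M(y/\sigma^2)$ almost surely, where $M$ is the Laplace transform of a measure on the range of $A$.*

*Proof.* Suppose that the conclusion fails. The projection of $y$ on the range of $A$ is a sufficient statistic. If $A\delta$ is almost surely a function of it, apply Brown's theorem on that range. Otherwise apply the Rao–Blackwell theorem.

In both cases we obtain an estimator $\delta'$ of $Ax$ whose risk is nowhere larger than that of $A\delta$. The difference $r=\delta'-A\delta$ is non-zero with positive probability under every $x$. For $0<c<\|A\|^{-2}$,
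$$\|\delta+cA^\top r-x\|^2-\|\delta-x\|^2=c\big(\|\delta'-Ax\|^2-\|A\delta-Ax\|^2\big)-c\big(\|r\|^2-c\|A^\top r\|^2\big).$$
The expectation of the right side is negative for every $x$. ∎

The main step is a rigidity property of Laplace transforms.

**Lemma 3.** *Let $M$ and $N$ be Laplace transforms on $\mathbb R^n$ such that, for real arguments,*
$$\log M(\theta)\le C(1+\|\theta\|^2),\qquad \log N(\xi)\le \tfrac s2\|\xi\|^2+C .$$
*Put $v=\nabla\log M$. Suppose that, for real matrices $P,P',Q,Q'$,*
$$\nabla\log N\big(Pv(\theta)+P'\theta\big)=Qv(\theta)+Q'\theta\qquad\text{for all }\theta\in\mathbb R^n.\tag{9}$$
*Then $v$ is affine, or some unit vector $\omega\in\mathbb R^n$ satisfies*
$$0\le\langle P\omega,Q\omega\rangle\le s\|P\omega\|^2.\tag{10}$$

*Proof.* If $M$ has no zero in $\mathbb C^n$, then $\log M$ is entire and its real part is at most $C(1+\|\theta\|^2)$. By the Borel–Carathéodory inequality it is a polynomial of degree at most two, so $v$ is affine. Assume from now on that $M$ has zeros, and write $a\cdot b=\sum_j a_jb_j$.

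*Step 1: a pole of $v$ with an almost real residue.* Fix $\eta>0$. The function
$$\zeta\mapsto\|\operatorname{Im}\zeta\|+\eta\,(1+\|\operatorname{Re}\zeta\|^2)^{1/2}$$
attains its minimum over the zeros of $M$ at some $\zeta_0$. Since $M>0$ on $\mathbb R^n$, we have $\operatorname{Im}\zeta_0\ne0$. The differential of this function at $\zeta_0$ is $w\mapsto\operatorname{Im}(\nu\cdot w)$, where
$$\nu=\omega+ir,\qquad \omega,r\in\mathbb R^n,\qquad\|\omega\|=1,\qquad\|r\|\le\eta .$$

Let $M_k$, of degree $k\geq1$, be the first non-zero homogeneous term in the expansion of $M$ at $\zeta_0$. As $t\downarrow0$, the functions $w\mapsto t^{-k}M(\zeta_0+tw)$ converge locally uniformly to $M_k$. By minimality of $\zeta_0$, they eventually have no zero on any given compact subset of $\{\operatorname{Im}(\nu\cdot w)<0\}$. By Hurwitz's theorem, $M_k$ has no zero in this half-space.

By homogeneity, $M_k$ has no zero on the hyperplane $\{\nu\cdot w=1\}$. Being a polynomial, it is constant there. Hence $M_k(w)=c(\nu\cdot w)^k$ with $c\ne0$.

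Fix $w$ with $\nu\cdot w=1$, and put $\theta_t=\zeta_0+tw$ for small $t\in\mathbb C\setminus\{0\}$. Then $M(\theta_t)=ct^k(1+O(t))$ and $\nabla M(\theta_t)=ckt^{k-1}\nu+O(t^k)$. Therefore
$$v(\theta_t)=k\nu/t+\text{a function holomorphic at }t=0.\tag{11}$$

*Step 2: growth of $N$ near the pole.* The set $\Omega=\{M\neq0\}$ is connected and contains $\mathbb R^n$. The maps $\gamma=Pv+P'\theta$ and $\beta=Qv+Q'\theta$ are holomorphic on $\Omega$. By (9) and the identity theorem, $\nabla N(\gamma)=N(\gamma)\beta$ on $\Omega$.

So $g=N\circ\gamma$ solves the linear equation $dg=g\,\beta\cdot d\gamma$ along every path in $\Omega$. As $g>0$ on $\mathbb R^n$, it vanishes nowhere on $\Omega$. By (11),
$$\frac{d}{dt}\log g(\theta_t)=-k^2\,\frac{P\nu\cdot Q\nu}{t^{3}}+O(|t|^{-2}).$$
Integrating along a ray towards $0$ gives
$$\log|g(\theta_t)|=\frac{k^2}2\operatorname{Re}\frac{P\nu\cdot Q\nu}{t^2}+O(|t|^{-1}).$$
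On the other hand, $|N(\gamma)|\le N(\operatorname{Re}\gamma)$ gives
$$\log|g(\theta_t)|\le\frac{sk^2}2\,\|P\operatorname{Re}(\nu/t)\|^2+O(|t|^{-1}).$$
Comparing the two along the imaginary and the real axis, we obtain
$$-s\|Pr\|^2\le\langle P\omega,Q\omega\rangle-\langle Pr,Qr\rangle\le s\|P\omega\|^2 .$$
Let $\eta\to0$ along a sequence for which $\omega$ converges. The limit satisfies (10). ∎

Our first application concerns arbitrary variational methods.

**Theorem 4.** *Let $U:\mathbb R^d\to(-\infty,+\infty]$ be bounded below and not identically $+\infty$. Let $\tau_1>\tau_2>0$ and $\sigma_1,\sigma_2>0$. For $i=1,2$, let $\delta_i$ be an estimator with*
$$\delta_i(y)\in\operatorname*{arg\,min}_x\big\{\tfrac12\|y-Ax\|^2+\tau_iU(x)\big\}\quad\text{for all }y.$$
*If neither $\delta_1$ at noise level $\sigma_1$ nor $\delta_2$ at noise level $\sigma_2$ is improvable, then $A\delta_1$ and $A\delta_2$ are affine functions of $y$.*

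*Proof.* Let
$$\psi_i(y)=\max_x\{\langle y,Ax\rangle-\tfrac12\|Ax\|^2-\tau_iU(x)\}.$$
This function is convex and at most $\|y\|^2/2+C$. For every maximiser $x$, the vector $Ax$ is a subgradient of $\psi_i$ at $y$. By Lemma 2, $\psi_i(y)=\sigma_i^2\log M_i(y/\sigma_i^2)$ up to a constant, for a Laplace transform $M_i$. Consequently $\log M_i(\theta)\le\sigma_i^2\|\theta\|^2/2+C$, and $Ax=\nabla\psi_i(y)$ for every $y$ and every maximiser $x$.

Put $\lambda=\tau_2/\tau_1\in(0,1)$, $x=\delta_1(y)$ and $y'=\lambda y+(1-\lambda)Ax$. Up to a term that does not depend on $x'$,
$$\tfrac12\|y'-Ax'\|^2+\tau_2U(x')=\lambda\big\{\tfrac12\|y-Ax'\|^2+\tau_1U(x')\big\}+\tfrac{1-\lambda}2\|Ax-Ax'\|^2 .$$
Both terms on the right are minimal at $x'=x$. Hence
$$\nabla\psi_2\big(\lambda y+(1-\lambda)\nabla\psi_1(y)\big)=\nabla\psi_1(y).$$
With $\theta=y/\sigma_1^2$, this is (9) for $M=M_1$, $N=M_2$, $s=\sigma_2^2$, $P=(1-\lambda)\sigma_2^{-2}I$ and $Q=I$. Condition (10) would require $1-\lambda\le(1-\lambda)^2$, which is false. So $\nabla\psi_1$ is affine.

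The map $y\mapsto y'$ is then affine, with a symmetric Jacobian that is at least $\lambda I$. It is therefore onto, and $\nabla\psi_2$ is affine too. ∎

One exceptional weight can occur: take $A=I$, $U=R_\varepsilon$ and $\tau=\sigma^2=\varepsilon$, which gives the posterior mean.

The proof also answers the question of [19] for all priors. Suppose that the MMSE denoisers of $p_1$ and $p_2$, at any two noise levels, are proximal maps of $\tau_1U$ and $\tau_2U$ with $\tau_1\ne\tau_2$. The bounds on $M_1$ and $M_2$ then hold without any assumption on $U$. Both denoisers are therefore affine, so $p_1$ and $p_2$ are Gaussian. Here and below, degenerate Gaussians count as Gaussian.

**Corollary 3.** *Let $p$ have bounded support, and suppose that $Az$ is not $p$-almost surely constant. Fix $\varepsilon$ and $\sigma$. Then the PnP-FBS estimator is improvable for every $\alpha>0$, with at most one exception. The same holds for the smoothed MAP estimator.*

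*Proof.* Apply Theorem 4 with $\tau=\alpha\sigma^2$, and with $U=R_\varepsilon$ or $U=U_\varepsilon$. It remains to exclude affine fitted values.

In the second case we pass to $\hat u=\hat x+\frac{\varepsilon}{\alpha\sigma^2}A^\top(A\hat x-y)$, so that $A\hat u$ is affine whenever $A\hat x$ is. In both cases $\hat u$ minimises $\frac12\langle y-Au,W(y-Au)\rangle+R_\varepsilon(u)$ for some $W\succ0$. It is bounded, as it is a value of $D^\star_\varepsilon$. So if $A\hat u$ is affine, it equals a constant $a$.

Suppose that $R_\varepsilon(u')<\infty$ and $Au'\neq a$. For $y=a+t(Au'-a)$ with $t$ large, $u'$ has a smaller objective than $\hat u$, which is impossible. Hence $A\nabla\Lambda\equiv a$, and so $A\nabla^2\Lambda A^\top=0$. This makes $Az$ almost surely constant, a contradiction. ∎

For injective $A$ we can remove the support assumption and treat all fixed points. For the smoothed MAP, the exceptional weight also disappears.

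**Theorem 5.** *Let $A$ be injective, let $H=A^\top A/\sigma^2$, and let $\varepsilon,\alpha>0$. Suppose that $p$ is not Gaussian. An estimator $\delta$ is improvable in each of the following cases.*

*(a) Almost surely, $\delta$ is a critical point of $F(\cdot,y)+\alpha U_\varepsilon$.*

*(b) Almost surely, $\delta$ is a fixed point of PnP-BBS.*

*(c) Almost surely, $\delta$ is a fixed point of PnP-FBS, and $I/\varepsilon-H/\alpha$ is positive or negative definite.*

*In particular, the smoothed MAP estimator is admissible if and only if $p$ is Gaussian.*

*Proof.* Suppose that $\delta$ is not improvable. By Lemma 2 and injectivity, $\delta=v(\theta)$ almost surely, where $\theta=A^\top y/\sigma^2$ and $v=\nabla\log M$ for a Laplace transform $M$ on $\mathbb R^d$. Since $\theta$ has a positive density, the equation satisfied by $v(\theta)$ holds for all $\theta$ by continuity.

Let $S=(\alpha I+\varepsilon H)^{-1}$ in cases (a) and (b), and $S=I/\alpha$ in case (c). Put $B=I/\varepsilon-SH$. In cases (b) and (c), let $u=v$. In case (a), let $u=D^\star_\varepsilon(v)$, so that the critical point equation reads $v=S(\alpha u+\varepsilon\theta)$. In all cases
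$$u=\nabla\Lambda(\xi),\qquad\text{where }\ \xi=Bu+S\theta,\tag{12}$$
and in case (a) we have $\xi=v/\varepsilon$.

We first bound $M$. The function $\psi(\theta)=\Lambda(\xi)-\frac12\langle u,Bu\rangle$ has gradient $Su$. Since $\Lambda(\xi)=\langle\xi,u\rangle-\Lambda^*(u)$ and $R_\varepsilon\geq0$,
$$\psi(\theta)=\langle S\theta,u\rangle-\tfrac12\langle u,SHu\rangle-R_\varepsilon(u)\le C\|\theta\|^2 .$$
In case (a), $\log M=\alpha\psi+\frac\varepsilon2\langle\theta,S\theta\rangle$ up to a constant. In cases (b) and (c), the symmetric matrix $\nabla^2\psi=S\nabla^2\log M$ is similar to a positive semidefinite matrix. So $\psi$ is convex with a quadratic upper bound, and $v=S^{-1}\nabla\psi$ grows at most linearly. In every case $\log M(\theta)\le C(1+\|\theta\|^2)$.

We apply Lemma 3 with $N=e^\Lambda$ and $s=\varepsilon$. In case (a), take $P=I/\varepsilon$ and $Q=I+\varepsilon H/\alpha$. For every unit vector $\omega$,
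$$\langle P\omega,Q\omega\rangle=1/\varepsilon+\langle\omega,H\omega\rangle/\alpha>\varepsilon\|P\omega\|^2 .$$
In cases (b) and (c), take $P=B$ and $Q=I$. Either $B\prec0$, or $0\prec B\prec I/\varepsilon$ and hence $B\succ\varepsilon B^2$. So (10) fails in all cases, and $v$ is affine.

Then $u$ and $\xi$ are affine in $\theta$. By (12), $S\theta=\xi-B\nabla\Lambda(\xi)$, so $\theta\mapsto\xi$ is injective and therefore onto. Hence $\nabla\Lambda$ is affine and $p_\varepsilon$ is Gaussian. Dividing characteristic functions shows that $p$ is Gaussian, a contradiction.

Finally, the smoothed MAP estimator grows at most linearly in $y$, because $F(\hat x,y)\le F(0,y)+\alpha U_\varepsilon(0)$. It thus has finite MSE and falls under (a). If $p$ is Gaussian, it is the posterior mean for the proper Gaussian prior proportional to $p_\varepsilon^\alpha$, and hence admissible. ∎

Definiteness cannot be dropped in (c). Let $\alpha=1$, and let $p$ be supported on a segment of a line $\mathbb R\omega$ with $\langle\omega,B\omega\rangle=0$. Then $\Delta_h$ vanishes on this line, and the fixed point is the posterior mean.

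For non-injective $A$, we do not know whether the exceptional weight in Corollary 3 can occur for the smoothed MAP estimator.

## 4 Study of three imaging problems

We apply the results to the settings of [17, Section 4], with the network replaced by the MMSE denoiser. The prior is supported in $[0,1]^d$, and $Az$ is not almost surely constant. In particular, the prior is not Gaussian.

### 4.1 Denoising

Here $A=I$ and $\sigma^2=36\varepsilon$. By Corollary 2, PnP-FBS and PnP-ADMM are Bayesian at $\alpha=1$, and PnP-BBS is Bayesian exactly at $\alpha=35/36$. All three then target the Bayes rule for the loss
$$1-\exp[-35\|u-z\|^2/(2\sigma^2)].$$
One denoising step applied to the smoothed MAP estimate with $\alpha=35/36$ gives the same rule. The weight $\alpha=0.25$ selected in [17] makes PnP-FBS a Bayes rule for a model with noise variance $\sigma^2/4$, but not for the true model.

By Theorem 5, the outputs of PnP-SGD and PnP-BBS are improvable for all $\alpha$, whichever critical point or fixed point they reach. The same holds for PnP-FBS and PnP-ADMM whenever $\alpha\neq1/36$.

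### 4.2 Deblurring

Here $\|A\|=1$ and $\varepsilon=25\sigma^2$. The uniform blur has singular values on both sides of $1/5$, so $I/\varepsilon-A^\top A/\sigma^2$ is indefinite. By Corollary 2, none of the four schemes is Bayesian for any $\alpha$. By Corollary 3, the estimators targeted by PnP-ADMM and PnP-SGD are each improvable for all weights but at most one.

A denoiser with $\varepsilon<\sigma^2$ restores the Bayes property of PnP-FBS at $\alpha=1$. PnP-SGD can then be corrected by splitting the noise as in [10]. Take $\alpha=1$ and replace $F$ by
$$\tfrac12\big\langle y-Ax,(\sigma^2I-\varepsilon AA^\top)^{-1}(y-Ax)\big\rangle .$$
The Moreau envelope (4) of this function is $F$. Denoising the resulting MAP estimate once therefore gives the Bayes rule for (2).

### 4.3 Inpainting

Let $A$ select the visible pixels, and let $A_\perp$ select the hidden ones, of which there are at least two. With noise level $\sigma>0$, PnP-FBS and PnP-ADMM are Bayesian if and only if $\alpha=1$ and $\varepsilon\le\sigma^2$. PnP-BBS is Bayesian if and only if $\alpha=1-\varepsilon/\sigma^2$. Corollary 3 applies as for deblurring.

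The noiseless problem of [17] minimises $U_\varepsilon$ on $\{Ax=y\}$. By (3), its solutions have the same hidden pixels as the PnP estimates for $f(u)=\|y-Au\|^2/(2\varepsilon)$. By Theorem 1, they minimise the posterior expectation of
$$1-\exp[-\|A_\perp(u-z)\|^2/(2\varepsilon)].$$
This posterior uses the true prior, but treats the visible pixels as if they carried noise of variance $\varepsilon$.
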